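# Blind Demixing of Diffused Graph Signals at Logarithmic Separation on Random Regular Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A graph filter of length $L$ spreads each source over $L-1$ hops. We ask how close the sources can be if a single noisy mixture is to be demixed without knowing their locations or their filters. Consider a fixed number of independent random $d$-regular graphs on $N$ nodes, possibly just one, with $d\ge3$ fixed and $L\le N^c$ for a small $c>0$. We show that the answer is $\Theta(\log L)$ hops. With high probability, one iterative algorithm recovers every mixture whose sources are $C\log L$ hops apart and avoid the $o(N)$ nodes near short cycles. There can be $N/L^{O(1)}$ sources, each with its own arbitrary filter. Without noise, the iterates converge to the exact solution. With noise, the limiting error in the mean-removed components is at most a constant times the noise. No bounded-degree graph admits a smaller order of separation. On large discrete tori, in contrast, stable demixing requires a separation of order at least $L/\log L$.

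## I. Introduction

Many signals on networks start at a few nodes and then spread along the edges. Graph signal processing describes the spreading by a graph filter, that is, a polynomial in a matrix representation of the graph. The response to a sparse input is called a diffused graph signal. When several such processes are active, only their sum is observed. Blind demixing, studied on graphs by Iglesias Garcia, Segarra and Marques [1], seeks the inputs and the filters from this sum.

The guarantee in [1] assumes known supports, and it replaces each graph Fourier matrix by one with randomly resampled rows. It therefore does not describe the mixture observed on an actual graph. When all components share one graph, which [1] identifies as the harder case, they are separated under orthogonality conditions. That work closes by asking how the topology governs recovery.

We approach this question through the *resolution limit*: the smallest distance between sources that guarantees stable demixing, whatever the filters. At distance $2L$ the outputs do not overlap. Classical super-resolution suggests that one cannot go far below the width of the kernel. We show that this is nearly right on tori, and exponentially too pessimistic on random regular graphs.

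**Contributions.**

- Theorem 1 concerns a fixed number of independent random regular graphs of fixed degree, with $L\le N^c$. It gives stable recovery, in time $NL^{O(1)}$ per iteration, of all mixtures whose sources are $O(\log L)$ apart and away from short cycles. The supports, the filters and the number of components are unknown, and may be chosen after the graphs are drawn. The filter length may far exceed the diameter.
- Theorem 2 shows that order $\log L$ is necessary on every bounded-degree graph. It also shows that Laplacian filters on large graphs of polynomial growth require a separation polynomial in $L$.
- The main new tool is a uniform dispersion estimate (Lemma 5). Non-backtracking walks started from any isolated set in a suitable range of sizes remain spread out, for up to $N^c$ steps.

**Target applications.** The results bear on locating simultaneous sources in sparse networks from one snapshot, taken after their effects have merged. They are asymptotic, and their constants are large.

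**Related work.** The row-resampling model of [1] comes from [2]. The demixing guarantees in [3]–[5] rely on Gaussian encoders. Ye and Mateos [6] analyze actual graphs, with one invertible filter and multiple Bernoulli–Gaussian inputs. Morgenstern and Routtenberg [7] study sparse recovery when the filter is known. Closest to our question, Bodmann and May [8] recover separated sums of heat kernels on graphs under bounds on the diffusion time. Minimum separation is the central parameter of super-resolution on the line [9], [10], where blind versions use a random subspace model [11]. We know of no earlier guarantee for arbitrary unknown filters at a separation $o(L)$.

Our algorithm is a model-based hard thresholding scheme [12] with the band exclusion idea of [13]. The analysis uses the spectral estimates of Huang, McKenzie and Yau [14], [15], Talagrand's inequality [16], and the path decomposition behind Haagerup's inequality [17]. Backhausz and Szegedy [18] proved a related uniform statement for almost eigenvectors, at a precision that does not depend on $N$.

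**Paper outline.** Section II fixes the graph filtering background. Section III presents the model and the algorithm. Section IV states the recovery guarantee, which is proved in the Appendix. Section V proves the lower bounds.

*Notation.* We write $\|\cdot\|$ for Euclidean and operator norms, and $\|u\|_{(k)}$ for the Euclidean norm of the $k$ entries of $u$ that are largest in magnitude. The vectors $e_v$ and $1_X$ are indicators, and $\Pi=I-\mathbf 1\mathbf 1^\top/N$ removes the mean. The submatrix of $M$ with row nodes $W$ and column nodes $W'$ is $M_{WW'}$. Constants $C,C_0,C_1,\dots$ depend only on the degree $d$ and the number of graphs $J$. "With high probability" (w.h.p.) means with probability tending to one as $N\to\infty$.

## II. Graph Filtering Fundamentals

### A. Graph-shift operators

Let $G_1,\dots,G_J$ be simple $d$-regular graphs on the same $N$ nodes, and put $q=d-1$. The shift operators are their adjacency matrices $A_j$, which commute with $\Pi$. Their union $G$ is a multigraph in which the edges of $G_j$ have color $j$. Distances and balls $B_s(v)$ refer to $G$ unless stated otherwise.

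A walk is *non-backtracking* if it never uses the same edge twice in a row. A node set $X$ is *$s$-isolated* if distinct non-backtracking walks that start in $X$ and have length between $0$ and $s$ end at distinct nodes. Equivalently, each node of $X$ is $s$-isolated on its own, and the nodes are more than $2s$ apart. Such a set has at most $Nq^{-s}$ nodes.

### B. Graph filters and walks

A filter of length $L$ is a matrix $h(A_j)$, where $h$ is a real polynomial of degree less than $L$. We use the basis $p_0=1$, $p_1=\lambda/\sqrt d$, $p_2=(\lambda^2-d)/\sqrt{dq}$, and

$$p_{\ell+1}=q^{-1/2}\lambda\,p_\ell-p_{\ell-1},\qquad \ell\ge2.\tag{1}$$

For $\ell\ge1$, the entries of $\sqrt{dq^{\ell-1}}\,p_\ell(A_j)$ count the non-backtracking walks of length $\ell$ in $G_j$ [19].

A *word of length $\ell$* is a matrix $p_\ell(A_j)$, or a matrix $p_a(A_i)p_b(A_j)$ with $i\ne j$, $a,b\ge1$ and $a+b=\ell$. Its entries count non-backtracking walks with a prescribed color sequence, multiplied by a factor of at most $q^{-\ell/2}$. Its row sums are equal and at most $2q^{\ell/2}$. The transpose of a word is a word.

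### C. Spectral representation

The $p_\ell$ are orthonormal for the spectral measure of the $d$-regular tree, which is supported on $[-2\sqrt q,2\sqrt q]$. Let $U_\ell$ be the Chebyshev polynomials of the second kind, with $U_{-1}=0$. For $\ell\ge1$, $p_\ell$ equals $\sqrt{q/d}\,(U_\ell-U_{\ell-2}/q)$ evaluated at $\lambda/(2\sqrt q)$. Hence

$$|p_\ell(\lambda)|,\ \big|U_\ell\big(\lambda/(2\sqrt q)\big)\big|\le CL\quad\text{for }\ell\le2L,\ |\lambda|\le2\sqrt q\,(1+L^{-2}).\tag{2}$$

We call a $d$-regular graph *tame* if $\|A\Pi\|\le2\sqrt q\,(1+L^{-2}/2)$.

## III. Blind Demixing With One or Several Diffusing Graphs

As in [1], the observation is

$$y=\sum_{i=1}^R h_i(A_{j(i)})\,x_i+n,\tag{3}$$

where $n$ is noise. Only the graphs and $L$ are known. Let $\Omega$ be the union of the supports of the inputs $x_i$.

To lift the problem, list the matrices $I$ and $p_\ell(A_j)$, for $1\le j\le J$ and $1\le\ell<L$, as $Q_\alpha$. The contribution of source $v$ is then

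$$y_v:=\sum_i x_i(v)\,h_i(A_{j(i)})e_v=\sum_\alpha Z_{v\alpha}Q_\alpha e_v .$$

Here $Z=\sum_i x_i\hat h_i^\top$, and $\hat h_i$ holds the coefficients of $h_i(A_{j(i)})$ in the basis $(Q_\alpha)$. The rows $z_v$ of $Z$ vanish outside $\Omega$. We place no bound on $R$, so these rows are otherwise arbitrary. Define

$$\Phi Z=\Pi\sum_{v,\alpha}Z_{v\alpha}Q_\alpha e_v,\qquad\text{so that}\qquad\Pi y=\Phi Z+\Pi n .$$

### A. Algorithmic approach

Let $r_0$ be a sufficiently large integer depending on $d$ and $J$. Set

$$r=\lceil40\log_qL\rceil+r_0,\tag{4}$$

and let $V_0$ be the set of nodes $v$ for which $\{v\}$ is $5r$-isolated.

The $(\alpha,\beta)$ block of $\Phi^*\Phi$ is $\Pi Q_\alpha Q_\beta$. Expanding products $p_ap_b$ in the basis $(p_\ell)$ writes each $Q_\alpha Q_\beta$ as a combination of at most $2L$ words, each of length less than $2L$. By orthonormality and (2), the coefficients are at most $CL$ in magnitude.

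Call a word *long* if its length exceeds $2r$. Let $K$ be obtained from $\Phi^*\Phi$ by dropping the factor $\Pi$ and all long words. Thus $K$ retains only the local interactions.

Given a threshold $\tau\ge0$, start from $Z^0=0$ and repeat the following steps.

1. Compute $\tilde Z=KZ^t+\Phi^*(y-\Phi Z^t)$.
2. Call $w\in V_0$ a *peak* if it maximizes $\|\tilde z_{w'}\|$ over $w'\in V_0\cap B_{10r}(w)$, with ties broken by node index.
3. Form $Z^{t+1}$ by keeping the rows of $\tilde Z$ at the peaks with $\|\tilde z_w\|>\tau$, and zeroing the others.

Balls of radius $10r$ have $L^{O(1)}$ nodes, so an iteration takes $NL^{O(1)}$ arithmetic operations.

## IV. Stable Blind Demixing at Logarithmic Separation

### A. Assumptions and scope of the analysis

**Assumption 1 (AS1).** The integers $d\ge3$ and $J\ge1$ are fixed, and $dN$ is even. The graphs $G_j$ are independent and uniform among simple $d$-regular graphs.

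**Assumption 2 (AS2).** The filter length satisfies $2\le L\le N^c$, where $c>0$ is a small constant depending on $d$ and $J$.

**Assumption 3 (AS3).** The sources lie in $V_0$ and are more than $30r$ hops apart.

The choice $J=1$ is the single-graph problem of [1]. By (4), the required separation is $1200\log_{d-1}L+O(1)$. We have not optimized this constant.

### B. Main theoretical result

**Theorem 1.** *Let $\epsilon=1/250$. Under (AS1) and (AS2), w.h.p. $|V_0|=(1-o(1))N$, and the following statements hold simultaneously for all mixtures (3) that satisfy (AS3).*

*(a) The mixing is a near-isometry:*
$$(1-\epsilon)\|Z\|_F^2\le\|\Phi Z\|^2\le(1+\epsilon)\|Z\|_F^2 .$$

*(b) For $\tau=0$, every noise vector $n$ and every $t$,*
$$\|Z^t-Z\|_F\le2^{-t}\|Z\|_F+150\,\|n\| .$$

*(c) Let $n\sim\mathcal N(0,\sigma_n^2I)$ and $\tau=3\sigma_n(\sqrt{JL}+2\sqrt{\log N})$. With probability at least $1-1/N$ over the noise, for every $t$,*
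$$\|Z^t-Z\|_F\le2^{-t}\|Z\|_F+76\,\tau\sqrt{|\Omega|}.$$

*Proof:* See the Appendix.

Applying (a) to one source at a time shows that $\|Z^t-Z\|_F^2$ equals $\sum_v\|\Pi(y_v^t-y_v)\|^2$ up to a factor $1\pm\epsilon$. Here $y_v^t$ is the contribution defined by row $v$ of $Z^t$. So (b) and (c) control every separated component, apart from its mean. Without noise the iterates converge to $Z$, which determines the means as well.

A greedy choice gives sets satisfying (AS3) with at least $N/L^{C}$ nodes. When $L\ge\log N$, the squared error in (c) is $O(\sigma_n^2|\Omega|L)$ in the limit. This is the order attained by least squares with known source locations and one filter per source.

### C. Resolving the ambiguity

The factors of $Z$ can be found without requiring orthogonal filters, even if $R>L$.

**Corollary 1.** *On the event of Theorem 1, consider noiseless mixtures satisfying (AS3). Suppose that the inputs are nonzero with disjoint supports, that the filters are nonconstant, and that no two filters on the same graph are proportional. Within this class, $y$ determines $R$ and the triples $(j(i),x_i,h_i)$, up to order and the scaling $(x_i,h_i)\mapsto(ax_i,h_i/a)$.*

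*Proof:* By (b), $y$ determines $Z$. Its nonzero rows lie on the $R$ distinct lines spanned by the $\hat h_i$. The rows on the $i$th line form $x_i\hat h_i^\top$. ∎

## V. Limits on the Resolution

In this section the graph need not be regular. Let $\mathrm{vol}(s)$ be the largest number of nodes in a ball of radius $s$.

**Theorem 2.** *(a) Let $G$ be any graph, $S$ any $N\times N$ matrix, and $V'$ any set of at least $N/2$ nodes. Suppose $2\,\mathrm{vol}(\Delta)<L$. Then there are a set $\Omega\subset V'$ of nodes more than $\Delta$ apart, and filters $h_v$ of length $L$, not all zero, with $\sum_{v\in\Omega}h_v(S)e_v=0$.*

*(b) Let $G$ be connected and simple, with maximum degree $d$ and Laplacian $\mathcal L$. Suppose $1\le\Delta\le L$, $L\ge2$ and $\mathrm{vol}(L)\le N/2$. Then there are a filter $h$ of length $L$, and an input supported on nodes more than $\Delta$ apart, whose contributions $y_v=x(v)h(\mathcal L)e_v$ satisfy $\sum_v\|\Pi y_v\|^2=1$ and*
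$$\Big\|\sum_v y_v\Big\|\le\sqrt{8\,\mathrm{vol}(L)}\;e^{-(L-1)\sqrt{\gamma/d}},\qquad\gamma=\frac1{8\Delta\,\mathrm{vol}(\Delta)}.\tag{5}$$
*On the torus $\mathbb Z_\nu^m$ with $\nu\ge5L$, one may take $\gamma=1/(9\Delta^2)$.*

*Proof:* (a) A maximal subset of $V'$ with nodes more than $\Delta$ apart has at least $N/(2\,\mathrm{vol}(\Delta))>N/L$ elements. There are then more than $N$ filter coefficients, subject to $N$ homogeneous linear equations.

(b) Let $\Omega$ be a maximal set of nodes more than $\Delta$ apart. Since $\mathrm{vol}(\Delta)<N$, it has at least two elements. Breadth-first search from $\Omega$ partitions the nodes into trees of depth at most $\Delta$. Join two of these trees by an edge. This leaves $|\Omega|-1$ trees, each with at most $2\,\mathrm{vol}(\Delta)$ nodes and radius at most $4\Delta$.

Suppose $f$ has zero mean on each tree. Comparing $f$ with its value at the root, and applying Cauchy–Schwarz along paths, gives $f^\top\mathcal Lf\ge\gamma\|f\|^2$. Hence $\mathcal L$ has fewer than $|\Omega|$ eigenvalues below $\gamma$.

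On the torus, instead split $\mathbb Z_\nu$ into intervals of between $\Delta+1$ and $2\Delta+1$ nodes. Let $\Omega$ consist of the lower corners of the resulting boxes. Then merge the first two intervals in one coordinate. There are now fewer than $|\Omega|$ boxes, with sides of at most $6\Delta$ nodes. Each has spectral gap at least $4/(6\Delta)^2=\gamma$, and the same eigenvalue count follows.

Choose $x\ne0$ supported on $\Omega$ and orthogonal to the eigenvectors with eigenvalue below $\gamma$. Let $h(\lambda)=T_{L-1}(1+(\gamma-\lambda)/d)$, where $T_{L-1}$ is the Chebyshev polynomial of the first kind. Since $|h|\le1$ on $[\gamma,2d]$, we have $\|h(\mathcal L)x\|\le\|x\|$. Also $h(0)\ge\frac12e^{(L-1)\sqrt{\gamma/d}}$.

The vector $h(\mathcal L)e_v$ has sum $h(0)$ and at most $\mathrm{vol}(L)$ nonzero entries. Therefore
$$\|\Pi h(\mathcal L)e_v\|^2\ge h(0)^2\Big(\frac1{\mathrm{vol}(L)}-\frac1N\Big)\ge\frac{h(0)^2}{2\,\mathrm{vol}(L)}.$$
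Rescaling $x$ gives (5). ∎

At maximum degree $D\ge2$, part (a) shows that uniqueness requires $\Delta\ge\log_D(L/2)-1$. With $V'=V_0$, it shows that the separation in Theorem 1 has the optimal order.

In part (b), noise of the size in (5) makes the mixture indistinguishable from one without sources. Suppose that some estimator amplifies noise by at most a polynomial in $L$. On these tori, with $m$ fixed, this forces $\Delta\gtrsim L/\log L$. On any graph covered by (b) with $\mathrm{vol}(s)=O(s^m)$, it forces $\Delta\gtrsim(L/\log L)^{2/(m+1)}$.

## VI. Conclusions

The resolution limit of blind demixing depends strongly on the topology. For filters of length $L\le N^c$, it is $\Theta(\log L)$ on random regular graphs of fixed degree, away from short cycles. On large tori it is linear in $L$, up to a logarithmic factor. Our positive result does not cover irregular graphs, partially overlapping graphs or missing observations, and it does not analyze the convex program of [1]. The sharp constant in front of $\log L$ also remains open.

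## Appendix: Proof of Theorem 1

We reduce the theorem to the following condition:

$$\|(\Phi^*\Phi-K)_{WW'}\|\le\epsilon\quad\text{for all $5r$-isolated sets }W,W'.\tag{6}$$

To verify it, we bound long words separately on small and on large sets. The constants $C,C_0,C_1,\dots$ do not depend on $r_0$.

### A. Sufficient conditions

**Lemma 1.** *Let $u,v\in V_0$. Then $K_{vv}=I$, and $K_{uv}=0$ if $u$ and $v$ are more than $2r$ apart. If $u\ne v$, then $\|K_{uv}\|\le17/18$.*

*Proof:* The vanishing follows from the definition of $K$. Suppose the distance is at most $2r$. Consider the infinite tree with $d$ edges of each color at every node, and place $u,v$ in it, joined by a path with the same colors as in $G$.

By isolation, words of length at most $2r$ have the same $(u,v)$ entry on the tree and on $G$. On the tree, longer words have zero entry. So $K_{uv}$ is the matrix of inner products $\langle Q_\alpha e_u,Q_\beta e_v\rangle$ on the tree. There, the vectors $Q_\alpha e_v$ are normalized indicators of disjoint sets, which gives $K_{vv}=I$.

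For $u\ne v$, take unit vectors $f\in\mathrm{span}(Q_\alpha e_u)$ and $g\in\mathrm{span}(Q_\alpha e_v)$. Cut the first edge of the path from $u$ to $v$. The side containing $v$ is one of $d$ branches at $u$ on which $f$ has equal norm. So $f$ has norm $s\le d^{-1/2}$ on that side. The other side lies within one branch at $v$, so $g$ has norm $s'\le d^{-1/2}$ there. Thus
$$|\langle f,g\rangle|\le s\sqrt{1-s'^2}+s'\sqrt{1-s^2}\le\frac{2\sqrt{d-1}}d\le\frac{17}{18}.\qquad∎$$

**Lemma 2.** *Condition (6) implies statements (a)–(c) of Theorem 1.*

*Proof:* For a $5r$-isolated set $W$ we have $K_{WW}=I$, so (6) gives (a).

Let $\|E\|_\star$ be the largest Frobenius norm of a restriction of $E$ to a $5r$-isolated set of rows. By (6), $\|\Phi^*n\|_\star\le\sqrt{1+\epsilon}\,\|n\|$.

Peaks are more than $10r$ apart, so they form a $5r$-isolated set. Hence $Z-Z^t$ is a sum of two matrices with disjoint $5r$-isolated row supports. We obtain $\tilde Z=KZ+E$, where
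$$E=E'+\Phi^*n,\qquad E'=(\Phi^*\Phi-K)(Z-Z^t),\qquad\|E'\|_\star\le\sqrt2\,\epsilon\,\|Z-Z^t\|_F .$$

For $v\in\Omega$, let $m_v$ be the largest norm of a row of $E$ in $V_0\cap B_{10r}(v)$. By (AS3), the nodes attaining these maxima, one for each $v$, are more than $10r$ apart. So $\sum_v m_v^2\le\|E\|_\star^2$. On $V_0\cap B_{10r}(v)$ we have $\tilde z_w=K_{wv}z_v+E_w$.

Take $\tau=0$, and consider the error of $Z^{t+1}$ in three cases.

- If $\|z_v\|>36m_v$, Lemma 1 shows that $v$ is a peak. It is the only peak in $B_{5r}(v)$, so the error on this ball is at most $m_v$.
- If $\|z_v\|\le36m_v$, the ball $B_{5r}(v)$ still contains at most one peak. The error on it is at most $2\|z_v\|+m_v\le73m_v$.
- At peaks outside these balls, $\tilde z_w=E_w$. Together they contribute at most $\|E\|_\star$.

Therefore
$$\|Z^{t+1}-Z\|_F\le74\|E\|_\star\le\tfrac12\|Z^t-Z\|_F+75\|n\|,$$
which proves (b).

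For (c), use (6) for single nodes, Gaussian concentration and a union bound. With probability at least $1-1/N$, all rows of $\Phi^*n$ in $V_0$ have norm at most $\tau/2$. Then $(\sum_v m_v^2)^{1/2}\le\|E'\|_\star+\tau\sqrt{|\Omega|}/2$. Thresholding adds an error of at most $\tau$ on each ball. A retained peak outside the balls satisfies $\|E_w\|\le2\|E'_w\|$. Hence
$$\|Z^{t+1}-Z\|_F\le75\|E'\|_\star+38\tau\sqrt{|\Omega|}\le\tfrac12\|Z^t-Z\|_F+38\tau\sqrt{|\Omega|}.\qquad∎$$

### B. Probabilistic tools and a single source

We use four published results.

**(F1)** In the configuration model, $dN$ half-edges are matched uniformly at random. The resulting multigraph is simple with probability bounded away from zero, and is then a uniform $d$-regular graph [20]. In particular, the model can be used to prove that an event is unlikely.

Exploring a ball of radius $s$ produces a collision with probability $O((Jd)^{2s+2}/N)$. For small $c$, this and Markov's inequality give $|V_0|=(1-o(1))N$ w.h.p.

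**(F2)** A uniform $d$-regular graph w.h.p. satisfies $\|A\Pi\|\le2\sqrt q+N^{-1/2}$ [15, Thm. 1.1]. It is therefore tame.

Moreover, fix a sufficiently small $\theta>0$ and put $s_N=\theta\log_qN$. Let $A^{vw}$ be the adjacency operator obtained from $B_{s_N}(v)\cup B_{s_N}(w)$ by attaching infinite trees until every degree is $d$. There is $\kappa>0$ such that w.h.p.
$$\big|(A-\zeta)^{-1}_{vw}-(A^{vw}-\zeta)^{-1}_{vw}\big|\le N^{-\kappa}\quad\text{for all }v,w\text{ and }\operatorname{Im}\zeta\ge N^{-1/2}.$$
This is [14, Thm. 4.2], as restated in [15, Thm. 2.4].

**(F3)** Let $\mathcal A,\mathcal B$ be sets of permutations with $\mathbb P(\mathcal A)\mathbb P(\mathcal B)>e^{-t^2/16}$ under the uniform measure. Then some $\sigma\in\mathcal A$ has the following property. For every weight vector $\omega\ge0$, there is $\sigma'\in\mathcal B$ with $\sum_{i:\sigma(i)\ne\sigma'(i)}\omega_i\le t\|\omega\|$ [16, Thm. 5.1].

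**(F4)** Let $P$ be a uniform permutation matrix, $w\perp\mathbf 1$, and $\|u\|_\infty\le\delta$. Then
$$\mathbb P(|\langle w,Pu\rangle|>t)\le4e^{-t^2/(8\delta^2\|w\|^2)} .$$
Indeed, the entries of $Pu$ are negatively associated [21], so Hoeffding's bound applies separately to the positive and negative parts of $w$.

If $L\le r$, no long words occur in $\Phi^*\Phi$. In Lemmas 3–6 we may therefore assume $L>r\ge r_0$.

**Lemma 3.** *In a uniform $d$-regular graph, w.h.p. at least $N/2$ nodes $v$ are $r$-isolated and satisfy $\|\Pi p_\ell(A)e_v\|_\infty\le2q^{-r/2}$ for all $r\le\ell\le2L$.*

*Proof:* Let $\chi$ be the piecewise linear cutoff that equals one for $|\lambda|\le2\sqrt q(1+L^{-2}/2)$ and zero for $|\lambda|\ge2\sqrt q(1+L^{-2})$. Put $f=\chi p_\ell$. Since $L$ is large, $f(d)=0$, and tameness gives $f(A)=\Pi p_\ell(A)$. By (2) and Markov's inequality for polynomials, $|f|\le CL$ and $f$ is $CL^3$-Lipschitz.

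For $\eta=N^{-1/2}$, the Poisson integral
$$\frac1\pi\int f(E)\operatorname{Im}(\lambda-E-\mathrm i\eta)^{-1}\,dE$$
approximates $f(\lambda)$ uniformly to within $CL^3\sqrt\eta$. Thus (F2) yields
$$|f(A)_{vw}-f(A^{vw})_{vw}|\le CL^3N^{-1/4}+CLN^{-\kappa}\le q^{-r/2},$$
provided that $c$ is small and $N$ is large.

For small $\theta$, w.h.p. at least $N/2$ nodes $v$ have a tree as their ball of radius $3s_N+1$, and this radius exceeds $r$. For such $v$, either $v$ and $w$ lie in different components of $A^{vw}$, or $A^{vw}$ is the $d$-regular tree. In both cases $|f(A^{vw})_{vw}|\le q^{-\ell/2}$. ∎

### C. Small sets

Put $k_0=\lfloor Ne^{-C_0L}\rfloor$, where $C_0\ge2$ is fixed in the next proof.

**Lemma 4.** *W.h.p., for every word $M$ of length $\ell\in(2r,2L]$ and all $r$-isolated sets $W,W'$ of size at most $k_0$,*
$$\|(\Pi M)_{WW'}\|\le CLq^{-r/2}.$$

*Proof:* We first show that w.h.p. every set of $\nu\le Ne^{-C_1L}$ nodes spans at most $(1+1/(4L))\nu$ edges of $G$. Let $m=\lfloor(1+1/(4L))\nu\rfloor+1$, so that $m-\nu\ge\frac12+\frac{\nu}{8L}$. For large $C_1$, the expected number of violating sets of size $\nu$ in the configuration model is at most
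$$\Big(\frac{eN}\nu\Big)^\nu2^{Jd\nu}\Big(\frac{2\nu}N\Big)^m\le C^\nu\Big(\frac\nu N\Big)^{m-\nu}\le2^{-\nu}\sqrt{\frac\nu N}.$$
These bounds sum to $O(N^{-1/2})$.

Choose $C_0$ so that $2k_0(Jd)^{2L+1}\le Ne^{-C_1L}$. Then the edge bound holds for every subgraph of the graph $H$ induced on the nodes within distance $2L$ of $W'$.

By the fractional form of Hall's theorem, each edge of $H$ can split a mass $(1+1/(4L))^{-1}$ between its endpoints, with no node receiving more than one. Such an assignment is a convex combination of matchings between edges and their endpoints. Draw one of these matchings at random. Orient each matched edge away from its matched endpoint, and delete the other edges. Every node now has at most one outgoing edge. Every walk of length at most $2L$ in $H$ survives with probability at least $1/2$.

A surviving non-backtracking walk cannot follow a backward step by a forward step, because that requires two outgoing edges at one node. So it consists of $t$ forward steps and then $\ell-t$ backward steps, as in [17].

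Let $D_t$ be the $0/1$ matrix that sends $v\in W'$ to the end of its forward walk of length $t$, provided this walk exists and has the first $t$ colors of the walks counted by $M$. Define $D'_t$ in the same way for $W$ and the reversed colors. Entrywise,
$$0\le M_{WW'}\le2q^{-\ell/2}\,\mathbb E\sum_{t=0}^{\ell}(D'_{\ell-t})^\top D_t .$$

Each column of $D_t$ has at most one nonzero entry. So $\|D_t\|^2$ is the largest number of nodes with a common image. By isolation, this number is at most one for $t\le r$.

For $t>r$, the position after $r$ steps determines the starting node. That position is reached from the image by a non-backtracking walk of length $t-r$ with prescribed colors, and there are at most $3q^{t-r}$ such walks. Thus $\|D_t\|^2\le3q^{(t-r)_+}$, and likewise for $D'_t$.

Since $(t-r)_++(\ell-t-r)_+\le\ell-r$, we get $\|M_{WW'}\|\le6(\ell+1)q^{-r/2}$. Finally,
$$\|((I-\Pi)M)_{WW'}\|\le2q^Lk_0/N\le q^{-L}\le q^{-r/2}.\qquad∎$$

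### D. Large sets on one graph

For $k>k_0$ we have $N/k\le e^{C_0L}$. Moreover, either $C_0L\ge\frac12\log N$ or $k\ge\sqrt N$. Hence

$$\binom Nk\le e^{2C_0Lk}\quad(k>k_0),\qquad\sum_{k>k_0}e^{-C_0Lk}=O(N^{-1/2}).\tag{7}$$

**Lemma 5.** *Let $\delta=C_3L^4q^{-r/4}$, with $C_3$ large. In a uniform $d$-regular graph, w.h.p. every $r$-isolated set $X$ of size $k$, with $k_0<k\le Nq^{-3r}/6$, satisfies*
$$\|\Pi p_\ell(A)1_X\|_{(k)}\le\delta\sqrt k\qquad\text{for all }r\le\ell\le2L.\tag{8}$$

*Proof:* The idea is that one well-behaved placement of the sources suffices, by concentration, to control all placements.

Work in the configuration model. Put $u_s=\Pi p_s(A)1_X$ and $\beta=C_2L^5q^{-r}$. Sums over $s$ range over $r\le s\le2L$. Call an $r$-isolated set $X$ *good* if there are decompositions $u_s=f_s+g_s$ with
$$\sum_s\|f_s\|_4^4\le\beta k,\qquad\sum_s\|g_s\|^2\le\beta k .$$
Call it *bad* if the graph is tame and (8) fails.

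*Step 1: one good set exists.* Fix a tame simple graph satisfying Lemma 3, and let $m=q^r$. Balls of radius $2r$ have at most $3q^{2r}$ nodes. We can therefore greedily select $km$ of the nodes from Lemma 3, more than $2r$ apart. Split them into $k$ groups of size $m$. Form $X=\{v_1,\dots,v_k\}$ by choosing one node from each group, uniformly and independently.

Let $M=\Pi p_s(A)$, so that $\|M\|\le CL$ by (2). Put $g_s=M\,\mathbb E1_X$ and $f_s=u_s-g_s$. Then $\|g_s\|^2\le CL^2k/m$. Each entry of $f_s$ is a sum of independent centered variables, so
$$\mathbb Ef_s(w)^4\le16\sum_i\mathbb EM_{wv_i}^4+3\Big(\sum_i\mathbb EM_{wv_i}^2\Big)^2 .$$

By Lemma 3, $\sum_wM_{wv_i}^4\le CL^2q^{-r}$. The quantity $\sum_i\mathbb EM_{wv_i}^2$ is at most $CL^2/m$ for each $w$, and its sum over $w$ is at most $CL^2k$. Hence $\mathbb E\|f_s\|_4^4\le CL^4q^{-r}k$. Summing over $s$ shows that a good set exists when $C_2$ is large.

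By (F1) and symmetry under relabeling, every fixed set $X$ of size $k$ satisfies
$$\mathbb P(X\text{ is good})\ge C^{-1}\binom Nk^{-1}.\tag{9}$$

*Step 2: conditioning.* Fix $X$. When it is $r$-isolated, the walks of length at most $r$ from $X$ use a forest $F$ of matched half-edges. Any two possible forests are related by a relabeling of nodes and half-edges that fixes $X$. Such a relabeling preserves goodness. So (9) also bounds $\mathbb P(\text{good}\mid F)$ from below, for every $F$.

Given $F$, the remaining half-edges are matched uniformly. Generate this matching from a uniform ordering $\sigma$ of them, in which *slot* $i$ pairs $\sigma(2i-1)$ with $\sigma(2i)$. With $t^2=80C_0Lk$, we claim that
$$\mathbb P(\text{good}\mid F)\,\mathbb P(\text{bad}\mid F)\le e^{-t^2/16}.\tag{10}$$

*Step 3: good and bad graphs are far apart.* Suppose (10) fails. Take the good ordering $\sigma$ supplied by (F3), with its $A$, $u_s$, $f_s$ and $g_s$. For each slot, let $w,w'$ be the endpoints of its edge under $\sigma$. Give both positions of the slot the weight
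$$\sum_s\big(f_s(w)^2+f_s(w')^2\big).$$
By Cauchy–Schwarz, these weights satisfy $\|\omega\|^2\le8dL\beta k$.

Now (F3) provides a bad ordering $\sigma'$, with adjacency matrix $A'$ and vectors $u'_s$. The slots in which $\sigma$ and $\sigma'$ differ contain the same set of half-edges under both orderings. Let $Y$ be the set of nodes owning these half-edges. Then $A'-A$ is supported on $Y\times Y$ and has norm at most $2d$. Moreover,
$$\sum_s\|f_s|_Y\|^2\le t\|\omega\|\le CL\sqrt\beta\,k .$$
Since $\beta\le C$, it follows that
$$\sum_s\|(A'-A)u_s\|\le2d\sum_s\big(\|f_s|_Y\|+\|g_s\|\big)\le CL\beta^{1/4}\sqrt k .$$

Both graphs contain $F$, so $u'_{r-1}=u_{r-1}$ and $u'_r=u_r$. The recurrence (1) then gives
$$u'_\ell-u_\ell=q^{-1/2}\sum_{s=r}^{\ell-1}U_{\ell-1-s}\Big(\frac{A'}{2\sqrt q}\Big)(A'-A)u_s .$$
Each vector $(A'-A)u_s$ is orthogonal to $\mathbf 1$, and $A'$ is tame. By (2), $\|u'_\ell-u_\ell\|\le CL^2\beta^{1/4}\sqrt k$. Also
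$$\|u_\ell\|_{(k)}\le k^{1/4}\|f_\ell\|_4+\|g_\ell\|\le C\beta^{1/4}\sqrt k .$$
Thus $\|u'_\ell\|_{(k)}\le\delta\sqrt k$ for every $r\le\ell\le2L$, when $C_3$ is large. This contradicts the badness of $\sigma'$ and proves (10).

By (7), (9) and (10), a bad set of size $k$ exists with probability at most
$$C\binom Nk^2e^{-5C_0Lk}\le Ce^{-C_0Lk}.$$
Sum over $k$ using (7). The lemma follows from (F1) and the tameness in (F2). ∎

### E. Coherence between pairs of graphs

**Lemma 6.** *W.h.p., for every word $M$ of length in $(2r,2L]$ and every $5r$-isolated set $X$ of size $k>k_0$,*
$$\|\Pi M1_X\|_{(k)}\le CL^{3/2}\delta\sqrt k .$$

*Proof:* We have $k\le Nq^{-5r}$, so Lemma 5 covers the words of one color. Let $M=p_a(A_i)p_b(A_j)$ with $i\ne j$.

Suppose first that $b\le r$, so that $a>r$. Then $p_b(A_j)1_X=\sqrt{k/k'}\,1_{X'}$, where $X'$ consists of the $k'=kdq^{b-1}$ endpoints of the corresponding walks. This set is $r$-isolated in $G_i$, and $k\le k'\le Nq^{-3r}/6$. Apply Lemma 5 to $X'$ in $G_i$.

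Suppose now that $b>r$. Condition on a graph $G_j$ satisfying Lemma 5. We may write $A_i=P^\top A^\circ P$, where $A^\circ$ is an independent uniform regular graph and $P$ is an independent uniform permutation matrix. Condition also on a tame $A^\circ$.

Fix any $X$ to which Lemma 5 applies in $G_j$. Separating the $k$ largest entries gives
$$\Pi p_b(A_j)1_X=u'+u'',\qquad\|u'\|\le\delta\sqrt k,\qquad\|u''\|_\infty\le\delta .$$
By (2), $u'$ contributes at most $CL\delta\sqrt k$.

Let $\mathcal N$ be a union of $1/2$-nets for the unit spheres of all $k$-dimensional coordinate subspaces, with $|\mathcal N|\le\binom Nk5^k$. Then
$$\|\Pi p_a(A_i)u''\|_{(k)}\le2\max_{\xi\in\mathcal N}\big|\langle\Pi p_a(A^\circ)\xi,\;Pu''\rangle\big| .$$
The vectors $\Pi p_a(A^\circ)\xi$ are orthogonal to $\mathbf 1$ and have norm at most $CL$. By (F4), each inner product exceeds $CL^{3/2}\delta\sqrt k$ with probability at most $4e^{-8C_0Lk}$, for a suitable $C$.

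There are at most $e^{7C_0Lk}$ choices of $X$, $\xi$, $a$ and $b$. Summing over $k$ with (7), and over the pairs $i\ne j$, completes the proof. ∎

### F. Fusing the estimates

Assume the conclusions of Lemmas 4 and 6. Let $W,W'$ be $5r$-isolated, and let $M$ be a long word of length at most $2L$.

Take a nonnegative unit vector $x$ supported on $W'$, with sorted entries $x_1\ge x_2\ge\cdots$, extended by zeros. Let $X_k\subset W'$ hold its $k$ largest entries. Then
$$x=x^\circ+\sum_{k_0<k\le|W'|}(x_k-x_{k+1})1_{X_k},$$
where $\|x^\circ\|\le1$ and $x^\circ$ has at most $k_0$ nonzero entries. Summation by parts and Cauchy–Schwarz give
$$\sum_{k>k_0}(x_k-x_{k+1})\sqrt k\le1+\sqrt{\log\frac N{k_0+1}}\le C\sqrt L .$$

Decompose a nonnegative unit vector $x'$ on $W$ in the same way, and expand $x'^\top\Pi Mx$. Lemma 4 bounds the term that pairs $x'^\circ$ with $x^\circ$. Every other term pairs an indicator $1_X$, with $|X|>k_0$, with a vector $\xi$ whose support is no larger. Lemma 6, applied to $M$ or $M^\top$, bounds that pairing by $CL^{3/2}\delta\sqrt{|X|}\,\|\xi\|$. Splitting general vectors into positive and negative parts, we obtain
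$$\|(\Pi M)_{WW'}\|\le CL^{5/2}\delta+CLq^{-r/2}\le CL^7q^{-r/4}.$$

A word $M$ that is not long enters $\Phi^*\Phi-K$ only through $(I-\Pi)M$. For such a word,
$$\|((I-\Pi)M)_{WW'}\|\le\frac{2q^r\sqrt{|W||W'|}}N\le2q^{-4r}.$$

The operator $\Phi^*\Phi-K$ has at most $JL$ block rows and block columns. Each block combines at most $2L$ words, with coefficients of magnitude at most $CL$. Therefore, by (4),
$$\|(\Phi^*\Phi-K)_{WW'}\|\le CL^{10}q^{-r/4}\le Cq^{-r_0/4}.$$
For large $r_0$ this is at most $\epsilon$. So (6) holds w.h.p., and Lemma 2 completes the proof of Theorem 1. ∎

## References

[1] F. J. Iglesias Garcia, S. Segarra, and A. G. Marques, "Blind demixing of diffused graph signals," arXiv:2012.13301.

[2] S. Segarra, G. Mateos, A. G. Marques, and A. Ribeiro, "Blind identification of graph filters," *IEEE Trans. Signal Process.*, vol. 65, 2017.

[3] S. Ling and T. Strohmer, "Blind deconvolution meets blind demixing: Algorithms and performance bounds," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

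[4] P. Jung, F. Krahmer, and D. Stöger, "Blind demixing and deconvolution at near-optimal rate," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[5] A. Flinth, "Sparse blind deconvolution and demixing through $\ell_{1,2}$-minimization," *Adv. Comput. Math.*, vol. 44, 2018.

[6] C. Ye and G. Mateos, "Blind deconvolution on graphs: Exact and stable recovery," arXiv:2409.12164.

[7] G. Morgenstern and T. Routtenberg, "Efficient recovery of sparse graph signals from graph filter outputs," arXiv:2405.10649.

[8] B. G. Bodmann and J. J. May, "Deconvolution on graphs via linear programming," arXiv:2305.02635.

[9] E. J. Candès and C. Fernandez-Granda, "Towards a mathematical theory of super-resolution," *Comm. Pure Appl. Math.*, vol. 67, 2014.

[10] A. Moitra, "Super-resolution, extremal functions and the condition number of Vandermonde matrices," in *Proc. STOC*, 2015.

[11] D. Yang, G. Tang, and M. B. Wakin, "Super-resolution of complex exponentials from modulations with unknown waveforms," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

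[12] R. G. Baraniuk, V. Cevher, M. F. Duarte, and C. Hegde, "Model-based compressive sensing," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[13] A. Fannjiang and W. Liao, "Coherence pattern-guided compressive sensing with unresolved grids," *SIAM J. Imaging Sci.*, vol. 5, 2012.

[14] J. Huang and H.-T. Yau, "Spectrum of random $d$-regular graphs up to the edge," *Comm. Pure Appl. Math.*, vol. 77, 2024.

[15] J. Huang, T. McKenzie, and H.-T. Yau, "Optimal eigenvalue rigidity of random regular graphs," arXiv:2405.12161.

[16] M. Talagrand, "Concentration of measure and isoperimetric inequalities in product spaces," *Publ. Math. IHÉS*, vol. 81, 1995.

[17] U. Haagerup, "An example of a non nuclear $C^*$-algebra, which has the metric approximation property," *Invent. Math.*, vol. 50, 1979.

[18] Á. Backhausz and B. Szegedy, "On the almost eigenvectors of random regular graphs," *Ann. Probab.*, vol. 47, 2019.

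[19] N. Alon, I. Benjamini, E. Lubetzky, and S. Sodin, "Non-backtracking random walks mix faster," *Commun. Contemp. Math.*, vol. 9, 2007.

[20] B. Bollobás, *Random Graphs*, 2nd ed. Cambridge Univ. Press, 2001.

[21] K. Joag-Dev and F. Proschan, "Negative association of random variables with applications," *Ann. Statist.*, vol. 11, 1983.
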